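\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Bounded Confidence in Uniformly Random Cliques of Size $m\gg\sqrt n$:\\ When Consensus Forms, It Is Extreme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study where consensus forms in the clique bounded confidence model of Zhang, Yuan, Wang, Altafini and Shi. Each of $n$ identical agents repeatedly samples $m$ agents uniformly at random, and moves toward their average opinion if it lies within $\eta$ of its own. We prove that if $m/\sqrt n\to\infty$, then a moderate consensus has vanishing probability. For every initial state in $[0,1]^n$, with probability tending to one, either there is no consensus or its value is within $\eta+o(1)$ of the smallest or the largest initial opinion. If also $m\le n/2$, consensus is almost sure for large $n$. In that case, for independent uniform initial opinions and $\eta<1/2$, its value converges in law to a fair choice between $\eta$ and $1-\eta$, although the mean opinion stays near $1/2$ for a time exponential in $m$. The exponent $1/2$ in the first result is optimal. For $(\log n)^5\le m\ll\sqrt{n/\log n}$ and an explicit range of parameters and initial states, the consensus value converges to the endpoint of a finite random walk, which is moderate with probability at least $1/2$.
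\end{abstract}

\section{Introduction}

Two questions are asked of any model of opinion formation: whether the agents come to agree, and what they agree on. For averaging models the second question usually has a reassuring answer. In the DeGroot model \cite{degroot}, a large society with independent initial opinions and no disproportionately influential member settles near the mean of those opinions \cite{golub}.

Under bounded confidence \cite{deffuant,hk}, agents ignore opinions far from their own. This can prevent agreement, but it need not displace it. The homogeneous Deffuant--Weisbuch model conserves the mean opinion, so any consensus lies at the initial mean. Convergence of a whole population to one end of the opinion interval has been observed in simulations once the agents are made unequal, either by planting closed-minded extremists \cite{extremism} or by mixing different confidence bounds \cite{lorenz}.

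Zhang, Yuan, Wang, Altafini and Shi \cite{source} introduced a model in which the confidence test is applied to the average opinion of a random clique. Their agents are identical and have no preference for either direction. They showed that opinions can nevertheless fluctuate forever, and that consensus and disagreement can both have positive probability.

In this paper we show that consensus in their model is an extreme outcome when the cliques are uniformly random and much larger than $\sqrt n$. Whatever the initial opinions, with high probability the society can agree only by coming within about one confidence bound of one of its two most extreme members. For uniform initial opinions and $\sqrt n\ll m\le n/2$ we find the exact limit law, in which the left--right symmetry breaks spontaneously. We also show that the general statement fails for cliques slightly smaller than $\sqrt n$. To our knowledge, this is the first proof of convergence to a single extreme from a symmetric initial law in a bounded confidence model with identical, unbiased agents.

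Section \ref{sec2} gives the model and the questions, Section \ref{sec3} states the results, and Section \ref{sec4} lists open problems. The Appendix contains the proofs.

\section{Problem Definition}\label{sec2}

\subsection{The Social Network Model}

The agents form the set $\mathrm V=\{1,\dots,n\}$, and agent $i$ has opinion $x_i(t)\in\mathbb R$ at time $t=0,1,\dots$. At \emph{step} $t$, which leads from time $t$ to time $t+1$, agent $i$ draws a clique $\mathcal N_i(t)\subseteq\mathrm V$ of size $m$, possibly containing $i$. It \emph{sees} the value
\[
y_i(t)=\frac1m\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
Given $\delta\in(0,1)$ and $\eta>0$, the update rule of \cite{source} is
\begin{equation}\label{model}
x_i(t+1)=\begin{cases}(1-\delta)x_i(t)+\delta y_i(t),& |x_i(t)-y_i(t)|\le\eta,\\ x_i(t),&\text{otherwise.}\end{cases}
\end{equation}
We say that $i$ \emph{accepts} in the first case and \emph{rejects} in the second. The convex hull of the opinions never grows.

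\medskip
\noindent{\bf A1.} The cliques $\mathcal N_i(t)$ are uniformly distributed $m$-subsets of $\mathrm V$, independent of one another and of $x(0)$.

\medskip
\noindent{\bf A2.} The initial opinions are independent and uniform on $[0,1]$.

\medskip
Assumption A1 is the uniform case of the sampling rule in \cite{source}, and it holds throughout. We use A2 only where stated. Write
\[
\mu(t)=\frac1n\sum_i x_i(t),\qquad u=\min_i x_i(0),\qquad v=\max_i x_i(0).
\]
Let $\mathsf E_{\rm consensus}$ be the event that all opinions converge to a common limit, and call this limit $B$.

\subsection{Related Work}

The closest work is \cite{source}. It treats convergence for $m=n$, and gives initial conditions that produce fluctuation when $n<2m-1$ and $\eta$ is small. In its Theorem 3, a single moving agent converges to the average of the motionless ones. This pull of rejecting agents on accepting agents is our starting point. Zhang and Zhao \cite{zhangzhao} later gave bounds on the probabilities of convergence and of consensus.

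Group interaction does not by itself displace a consensus. The hypergraph bounded confidence model of Hickok et al.\ \cite{hickok}, for example, conserves the mean. The simulations in \cite{extremism,lorenz} show the outcome that we prove, but they use different types of agents.

Our proofs compare \eqref{model} with a linear process in which a few opinions are held fixed, in the spirit of the stubborn agent model of \cite{acemoglu}. Proposition \ref{prop} uses the familiar method of treating random choices as controls, as in \cite{chen}. Lemma \ref{ratio} uses an exchangeable pair, a standard tool for concentration \cite{chatterjee}. The comparison of exponential time scales follows the general philosophy of \cite{fw}.

\subsection{Problems of Interest}

\noindent{\bf Example 1.} Take $m=n$ and $1/n\le\eta<1/2$. Put one agent at $1$ and all others at $0$. The majority sees a value slightly above its own and accepts it, while the dissenter rejects. This continues until the mean reaches $1-\eta$. From then on everyone accepts and the mean is constant. So $B$ is within $1/n$ of $1-\eta$, although $\mu(0)=1/n$. \hfill$\square$

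\medskip
With dissenters on both sides the pulls oppose each other. For $m<n$, unusual cliques can also draw dissenters inward. One might therefore expect a compromise, which suggests three questions.
\begin{itemize}
\item[\bf Q1.] Can a widely spread population agree on a value far from both of its extremes?
\item[\bf Q2.] What is the law of $B$ under A2?
\item[\bf Q3.] Does the answer to Q1 depend on the clique size?
\end{itemize}

\section{Main Results}\label{sec3}

\subsection{Extreme Consensus}

We first record a condition under which $B$ exists.

\begin{proposition}\label{prop}
If $n\ge 2m-1$ and $v-u<m\eta$, then $\PP(\mathsf E_{\rm consensus})=1$.
\end{proposition}

Our main result answers Q1 for large cliques.

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\delta,\eta\in(0,1)$, $0<\eps\le\delta\eta^2/100$ and
\[
\eps^{-4}\sqrt n\le m\le n .
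\]
Then for every initial state $x(0)\in[0,1]^n$,
\[
\PP\big(\mathsf E_{\rm consensus}\ \text{occurs and}\ \ u+\eta+4\eps<B<v-\eta-4\eps\big)\le\frac1n .
\]
\end{theorem}

The excluded interval depends on the initial state only through its two extreme opinions. Under A2 we can identify the limit law.

\begin{theorem}\label{law}
Assume A2, and fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$. Let $n\to\infty$ with $m/\sqrt n\to\infty$ and $m\le n/2$.
\begin{itemize}
\item[(i)] Consensus is almost sure for large $n$, and $B$ converges in law to the uniform distribution on the two points $\{\eta,1-\eta\}$.
\item[(ii)] For every $h>0$ there is $c>0$ such that $\PP\big(|\mu(t)-\frac12|\le h\text{ for all }t\le e^{cm}\big)\to1$.
\end{itemize}
\end{theorem}

Thus the limits $n\to\infty$ and $t\to\infty$ do not commute. Since Theorem \ref{main} allows $\eta$ to depend on $n$, it also covers unbounded opinions. The consensus can then be arbitrarily far from the initial mean.

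\begin{corollary}\label{gauss}
Fix $\delta\in(0,1)$ and $\eta,\gamma>0$. Let the initial opinions be independent standard normal variables, and let $n\to\infty$ with $n^{1/2+\gamma}\le m\le n/2$. Then $\PP(\mathsf E_{\rm consensus})\to1$, and $B/\sqrt{2\log n}$ converges in law to a fair sign.
\end{corollary}

\subsection{Sharpness of the Square-Root Scale}

Consider a central crowd with one dissenter at each end:
\[
\mathsf E^0=\Big\{x_1(0)\le\tfrac1n,\quad x_n(0)\ge1-\tfrac1n,\quad |x_i(0)-\tfrac12|\le\tfrac1n\ \text{ for }1<i<n\Big\}.
\]

\begin{theorem}\label{small}
Fix $\delta\in(0,1/2)$ and $1/3<\eta<1/(2+2\delta)$ such that $(1-2\eta)/(\delta\eta)$ is not an integer. Put $N=\lfloor(1-2\eta)/(\delta\eta)\rfloor-1\ge1$. Let $n\to\infty$ with $m\ge(\log n)^5$ and $m^2(\log n)/n\to0$. Under A2, conditionally on $\mathsf E^0$, the consensus value converges in law to
\[
\frac12+\frac{\delta\eta}{2}\,(\xi_1+\dots+\xi_N)+\Big(\frac12-\eta-\frac{N\delta\eta}{2}\Big)\xi_{N+1},
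\]
where $\xi_1,\dots,\xi_{N+1}$ are independent fair signs.
\end{theorem}

This limit lies strictly between $\eta$ and $1-\eta$ with probability $1-2^{-N}$. For $\delta=0.2$ and $\eta=0.4$ it is uniform on $\{0.40,0.48,0.52,0.60\}$. Hence $\sqrt n$ cannot be replaced by a smaller power of $n$ in Theorem \ref{main}. Rescaling the initial state gives the same conclusion for every fixed $\delta<1/2$ and $\eta<1/(2+2\delta)$.

\subsection{Further Discussions}

The square root comes from a race between two rare events. Suppose that a tight crowd is balanced between a few dissenters. The whole crowd can travel to one dissenter by failing to sample the others for about $n$ steps. The probability of this is exponentially small in $mn$. Alternatively, about $m$ agents can leave the crowd by repeatedly sampling one another and a dissenter. Up to logarithms, the probability of this is exponentially small in $m^3$.

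When $m^2\gg n$ the first event wins. The crowd absorbs the dissenters one after another, and the last one pulls it as in Example 1. In the setting of Theorem \ref{small} the second event wins. A dissenter is then moved inward by only $\delta\eta$ at a time, and the crowd recentres after each move.

The main difficulty in Theorem \ref{main} is to reach such a configuration from an arbitrary state. The process may first run for exponentially long and split in many ways. Lemma \ref{sweep} handles this period without any estimate of its length.

\section{Conclusions}\label{sec4}

With uniformly random cliques of size $m\gg\sqrt n$, identical agents who only average can, with high probability, agree only near an extreme initial opinion. Three problems remain open. We do not know the law of $B$ under A2 for $m\ll\sqrt n$, including fixed $m$, since Theorem \ref{small} concerns a special initial event. We have not resolved the window between $\sqrt{n/\log n}$ and $\sqrt n$. We also do not know the probability with which each side wins when the initial law is asymmetric.

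\section*{Appendix}

\section*{A. Proof of Proposition \ref{prop}}

Once the range of the opinions is at most $\eta$, everyone accepts forever. Each step at which all agents draw the same clique then multiplies the range by $1-\delta$. There are almost surely infinitely many such steps, so consensus follows. This observation holds for all $m\le n$.

Put $c=\min\{\eta-(v-u)/m,\ \eta/(2m),\ (1-\delta)\eta\}$. Let $[a,b]$ be the current convex hull, and suppose $b-a>\eta$. It suffices to find a sequence of clique choices, of bounded length, that reduces $b-a$ by $\delta c$. Indeed, the probability of following such a sequence is bounded below.

If some clique average lies in $[a+c,a+\eta]$ or in $[b-\eta,b-c]$, call it \emph{useful}. When all agents draw that clique, the range falls by at least $\delta c$. Let $\underline y$ and $\overline y$ be the smallest and largest clique averages. Exchanging one member changes an average by at most $\eta-c$. So for each $w\in[\underline y,\overline y]$, some average lies in $[w,w+\eta-c]$.

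Suppose that $\underline y\le a+\eta$ and $\overline y\ge b-\eta$. If $\overline y\ge a+c$, some average lies in $[a+c,a+\eta]$. Otherwise $\overline y<a+c\le b-c$, and $\overline y$ is useful.

By symmetry, the remaining case is $\underline y>a+\eta$. Let $M$ be the $m$-th smallest opinion. Then $M\le\overline y$ because $n\ge2m-1$, and $M-\underline y\ge(M-a)/m\ge c$. Let each of the $m$ lowest agents draw the smallest average that is at least $x_i-\eta$. This average is at most $\max\{\underline y,x_i-c\}\le M-c$. The agent either accepts it or lies below it, so $M$ falls by at least $\delta c$, while $a$ is unchanged. After boundedly many repetitions, $\underline y\le a+\eta$ holds for the first time. Since $\underline y$ changes by at most $\delta\eta$ in one step, it is then useful. \hfill$\square$

\section*{B. Proof of Theorem \ref{main}}

Put $r=m^{-1/4}$. Sections B.1 and B.2 assume only that $n$ is large, that opinions lie in $[0,1]$, that $\eta<1$, and that
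\begin{equation}\label{standing}
m\ge(\log n)^5,\qquad \sqrt r\le\eps\le\delta\eta^2/100 .
\end{equation}
The hypotheses of Theorem \ref{main} imply \eqref{standing}, because $m\ge\eps^{-4}\sqrt m$ gives $m\ge\eps^{-8}$. Note that $r\le\eps/100$ and $\delta,\eta\ge n^{-1/8}$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is bounded by a function of $n$ alone that decays faster than every power of $n$. Our estimates are uniform in the initial state. By the strong Markov property we may apply them at polynomially many stopping times, whenever these times are finite. Every statement also has a mirror image under $x\mapsto1-x$.

\subsection*{B.1 Sampling Estimates}

Let $Y(S)$ be the average opinion of a set $S$. We use two results of Hoeffding \cite[Theorems 1 and 4]{hoeffding}. The mean of a uniform $k$-subset of a list of numbers in $[0,1]$ exceeds the mean of the list by $s$ or more with probability at most $e^{-2ks^2}$, and likewise from below. Also, the expectation of a continuous convex function of the sample mean does not decrease if we sample with replacement instead.

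Call step $t$ \emph{$s$-calm} if $|y_i(t)-\mu(t)|\le s$ for all $i$. Given the past, a step fails to be $r$-calm with probability at most $2ne^{-2\sqrt m}$. This has two consequences.
\begin{itemize}
\item[(C1)] W.o.p.\ the first $n^5$ steps from a given stopping time are $r$-calm.
\item[(C2)] W.o.p., at the first step at which a given agent $i$ accepts, every other agent sees a value within $r$ of the mean.
\end{itemize}
For (C2), the event that this step is $t$ depends only on $\mathcal N_i(t)$ and the past. The other cliques of step $t$ are independent of these.

\begin{lemma}\label{ratio}
Let $S$ be a uniform $m$-subset, let $\mu$ be the mean opinion, and put $q=4\exp(-m^{1/4}/4)$. If $h\le\mu-r$, then
\[
\PP(Y(S)\le h-r)\le q\,\PP(Y(S)\le h).
\]
\end{lemma}
{\it Proof.} Let $k=\lfloor rm\rfloor$. If $n-m<k$, then $|Y(S)-\mu|\le(n-m)/n<r$ and the left side is zero. Otherwise, form $S'$ by exchanging $k$ uniformly chosen members of $S$ with $k$ uniformly chosen nonmembers. The pair $(S,S')$ is exchangeable, and $|Y(S')-Y(S)|\le r$.

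If $Y(S)\le h$, the nonmembers have mean at least $\mu\ge Y(S)+r$. Hoeffding's bound, applied to both $k$-sets with $s=r/2$, gives
$\PP(Y(S')\le Y(S)\mid S)\le2e^{-kr^2/2}\le q/2\le 1/2$. Hence
\[
\tfrac12\PP(Y(S)\le h-r)\le\PP(Y(S)<Y(S')\le h)=\PP(Y(S')<Y(S)\le h)\le\tfrac q2\,\PP(Y(S)\le h).\quad\square
\]

The next lemma has no time horizon. Like (C1) and (C2), it holds for any opinion process in $[0,1]^n$ whose state is determined by the initial state and the earlier cliques.

\begin{lemma}\label{sweep}
Fix $h$. Let $\Theta\le\infty$ be the first time $t$ at which either $\mu(t)<h+r$, or every agent has seen a value at most $h$ at some step before $t$. W.o.p.\ the following hold.
\begin{itemize}
\item[(i)] Every value seen at a step $t<\Theta$ exceeds $h-r$.
\item[(ii)] By the end of the first step at which someone sees a value at most $h-r$, everyone has seen a value at most $h+2r$.
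\end{itemize}
\end{lemma}
{\it Proof.} Let $\lambda_i$ be the first step at which $i$ sees a value at most $h$. Let $F_t$ be the distribution function of a clique average given the state at time $t$. If $t<\Theta$, then $\mu(t)\ge h+r$, and $t\le\lambda_i$ for some $i$. By Lemma \ref{ratio}, (i) fails with probability at most
\[
\sum_i\sum_{t\ge0}\EE\big[\mathbf 1_{\{t\le\lambda_i\}}\,nq\,F_t(h)\big]=nq\sum_i\PP(\lambda_i<\infty)\le n^2q .
\]
Part (ii) follows from (i) and from (C1) applied at $\Theta$. \hfill$\square$

\subsection*{B.2 Calm Steps}

Call agent $i$ \emph{low} at time $t$ if $x_i(t)<\mu(t)-\eta+r$, and \emph{high} if $x_i(t)>\mu(t)+\eta-r$. An agent that is neither accepts at an $r$-calm step. Let $\mathcal R(t)$ be the set of agents that reject at step $t$. Summing \eqref{model} gives
\begin{equation}\label{drift}
\mu(t+1)-\mu(t)=\frac\delta n\sum_{i\in \mathrm V}\big(y_i(t)-\mu(t)\big)+\frac\delta n\sum_{i\in\mathcal R(t)}\big(x_i(t)-y_i(t)\big).
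\end{equation}

\begin{lemma}\label{capture}
Suppose that step $t$ is $\eps$-calm. An agent that accepts satisfies $|x_i(t+1)-\mu(t+1)|\le\eta-\eps$. So it is neither low nor high at time $t+1$, and it accepts again if step $t+1$ is $\eps$-calm. An agent that rejects is strictly on the same side of the mean at times $t$ and $t+1$.
\end{lemma}
{\it Proof.} Let $f=|\mathcal R(t)|/n$. By \eqref{model} and \eqref{drift},
\begin{equation}\label{speed}
|\mu(t+1)-\mu(t)|\le\delta\min\{\eta(1-f),\ \eps+f\}\le\frac{\delta\eta(1+\eps)}{1+\eta}\le\delta\eta-49\eps .
\end{equation}
An accepting agent ends within $(1-\delta)\eta$ of $y_i(t)$, hence within $(1-\delta)\eta+\eps$ of $\mu(t)$. A rejecting agent is more than $\eta-\eps$ from $\mu(t)$. Both claims follow from \eqref{speed}. \hfill$\square$

\begin{lemma}\label{settle}
W.o.p.\ the following hold.
\begin{itemize}
\item[(i)] $\sum_{i\in\mathcal R(t)}(x_i(t)-y_i(t))<\eta$ for some $t<n^3$.
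\item[(ii)] The agents that are neither low nor high at time $0$ accept at each of the first $n^3$ steps. At time $n$ they lie in an interval of length $3r$.
\item[(iii)] If no agent is low or high at time $0$, then consensus occurs and $|B-\mu(0)|\le\sqrt r$.
\end{itemize}
\end{lemma}
{\it Proof.} (i) The $n^4$ terms $y_i(t)-\mu(t)$ with $t<n^3$ are martingale differences bounded by $1$. By Azuma's inequality their sum is at least $-n^{5/2}$, except with probability $e^{-n/2}$. On this event, failure of (i) would give $\mu(n^3)-\mu(0)\ge\delta(\eta n^2-n^{3/2})>1$, which is impossible.

(ii) Acceptance follows from (C1) and Lemma \ref{capture}. The diameter $d$ of these agents' opinions satisfies $d(t+1)\le(1-\delta)d(t)+2\delta r$. Thus $d(t)\le3r$ for $k\le t\le n$, where $k=\lceil\delta^{-1}\log(1/r)\rceil$.

(iii) At time $k$ the whole population has diameter at most $3r\le\eta$, so consensus follows as in Appendix A. By \eqref{drift}, $|\mu(k)-\mu(0)|\le k\delta r$. Hence $|B-\mu(0)|\le r(4+\log(1/r))\le\sqrt r$. \hfill$\square$

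\subsection*{B.3 Cohesion of the Crowd}

Given a set $O\subset\mathrm V$ of \emph{outliers}, call $C=\mathrm V\setminus O$ the \emph{crowd}. The \emph{pinned process} $z$ uses the same cliques as $x$, but its crowd always accepts and its outliers never move. When we discuss $z$, the symbols $y_i$ and $\mu$ refer to $z$. For the rest of Appendix B we assume the hypotheses of Theorem \ref{main} and put $K=3/\eta$, so that $K\le1/\eps$.

\begin{lemma}\label{race}
Let $m\le(1-\eps)n$, $1\le|O|\le K$ and $H=\exp(mn/\eps^2)$. Let $d(t)$ be the diameter of the crowd in $z(t)$, and suppose $d(0)\le3r$. W.o.p.\ the following hold.
\begin{itemize}
\item[(i)] $d(t)\le\eps/2$ for all $t\le H$.
\item[(ii)] At some step $t\le H$, an outlier sees a value within $\eta$ of its opinion.
\end{itemize}
\end{lemma}
{\it Proof.} (i) Let $[a(t),b(t)]$ be the convex hull of the crowd, and put $\kappa=K/m$. All clique averages lie in $[a(t)-\kappa,b(t)+\kappa]$. So each endpoint moves outward by at most $\kappa$ per step.

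Call a step \emph{wild} if at least $m/2$ agents see values more than $\eps/16$ from the mean. Since $m\eps^2\ge\sqrt n$, the conditional probability of a wild step is at most
\[
\big(2ne^{-m\eps^2/128}\big)^{\lceil m/2\rceil}\le e^{-m^2\eps^2/300}.
\]

Suppose that $d(t)\ge\eps/4$ and step $t$ is not wild. By symmetry assume $\mu(t)\ge a(t)+\eps/8$. With fewer than $m/2$ exceptions, crowd members then satisfy $z_i(t+1)\ge a(t)+\delta\eps/16$. Every clique contains at least $m/2-K\ge m/4$ of these members. Its other crowd members are at least $a(t)-\kappa$, so its average at time $t+1$ is at least $a(t)+\delta\eps/64-2\kappa$. Whatever happens at step $t+1$, we obtain $a(t+2)\ge a(t)+\delta^2\eps/64-2\kappa$. Hence
\begin{equation}\label{shrink}
d(t+2)\le d(t)-\delta^2\eps/64+4\kappa .
\end{equation}

Let $t^*$ be the first time with $d(t^*)>\eps/2$, and put $\ell=\lfloor\delta^2\eps/(128\kappa)\rfloor$. In $\ell$ steps, $d$ grows by at most $2\kappa\ell\le\delta^2\eps/64$. So $t^*>\ell$, and $d(t)\ge\eps/4$ for $t^*-\ell\le t\le t^*$. If a step $t\in[t^*-\ell,t^*-2]$ were not wild, \eqref{shrink} would give $d(t^*)\le d(t)\le\eps/2$. Thus all $\ell-1$ of these steps are wild.

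Since $\delta^2\eta\ge10^4\eps^2$, we have $\ell-1\ge25\eps^3m$. Using $m^2\ge\eps^{-8}n$,
\[
\PP(t^*\le H)\le H\exp\Big(-\frac{\eps^5m^3}{12}\Big)\le\exp\Big(\frac{mn}{\eps^2}-\frac{mn}{12\eps^3}\Big)\le e^{-mn}.
\]

(ii) Fix an outlier $o$ and put $t_0=\lceil(n/\delta)\log(2/\eta)\rceil$, so that $t_0+1\le2n/(\delta\eta)$. A clique avoids $O\setminus\{o\}$ with probability
\[
\prod_{j=0}^{|O|-2}\Big(1+\frac m{n-m-j}\Big)^{-1}\ge\exp\Big(-\frac{2Km}{\eps n}\Big).
\]
So all cliques in a block of $t_0+1$ steps avoid this set with probability at least $\exp(-12mn/(\delta\eta^2\eps))\ge H^{-1/8}$.

Condition on this event. The cliques of the block are then independent uniform $m$-subsets of $C\cup\{o\}$. Put $w(t)=(|C|+1)^{-1}\sum_{i\in C}|z_i(t)-z_o|$, with time counted from the start of the block. Given the past, $|y_i(t)-z_o|$ has expectation at most $w(t)$ for every $i$. Hence $\EE w(t+1)\le(1-\delta/n)\EE w(t)$, and $\EE w(t_0)\le\eta/2$. By Markov's inequality, $|y_o(t_0)-z_o|\le\eta$ with probability at least $1/2$.

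Each block therefore succeeds with probability at least $H^{-1/8}/2$, whatever its starting state. There are at least $H/n^2$ disjoint blocks before time $H$. \hfill$\square$

\medskip
Let $\tau$ be the first time at which at most one agent is low or at most one agent is high.

\begin{lemma}\label{cohesion}
W.o.p.\ every step $t\ge\tau$ is $\eps$-calm.
\end{lemma}
{\it Proof.} If $m>(1-\eps)n$, all steps are $\eps$-calm, since $|Y(S)-\mu|\le(n-m)/n$. So let $m\le(1-\eps)n$. By symmetry, suppose that at most one agent is low at time $\tau$.

W.o.p.\ the next $n^3$ steps are $r$-calm. By Lemma \ref{capture}, at each of them at most one rejecting agent is below the mean. If $|\mathcal R(t)|>K$ at such a step, the sum in Lemma \ref{settle}(i) is at least $(K-1)\eta-1\ge\eta$. So w.o.p.\ there is a first one of these steps with $|\mathcal R(t)|\le K$.

Put $O=\mathcal R(t)$. W.o.p.\ the following $n$ steps are $r$-calm. By Lemmas \ref{capture} and \ref{settle}(ii), they leave the crowd with diameter at most $3r$. If $O$ is empty, all later steps are $3r$-calm and we are done.

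Otherwise, start the pinned process from the resulting state. Let $\zeta$ be its first step at which an outlier sees a value within $\eta$ of its opinion. By Lemma \ref{race}, w.o.p.\ $\zeta$ is finite and the crowd has diameter at most $\eps/2$ up to time $\zeta$. At all these times the crowd, the mean and every clique average lie in an interval of length $\eps/2+2K/m\le\eps$. It follows that $x=z$ up to time $\zeta$, that all steps through $\zeta$ are $\eps$-calm, and that $\mathcal R(\zeta)$ is a proper subset of $O$. Repeat the argument with $\zeta$ in place of $t$. After at most $K$ repetitions, $O$ is empty. \hfill$\square$

\subsection*{B.4 The Last Extremist}

Let $\sigma_i$ be the first step at which agent $i$ accepts. Call $i$ a \emph{left extremist} if $x_i(0)\le u+6r$, and let $\sigma_L$ be the largest $\sigma_i$ among the left extremists. Define $\sigma_R$ in the same way from the agents with $x_i(0)\ge v-6r$.

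\begin{lemma}\label{last}
W.o.p., if $\sigma_L<\infty$, the following hold.
\begin{itemize}
\item[(i)] Every value seen before step $\sigma_L$ exceeds $u+\eta-3r$.
\item[(ii)] Every step $t\ge\sigma_L$ is $\eps$-calm.
\item[(iii)] $\mu(\sigma_L)\le u+\eta+2\eps$, and from step $\sigma_L$ on no agent below the mean rejects.
\end{itemize}
\end{lemma}
{\it Proof.} Label the agents so that $x_1(0)=u$, and put $\beta=\delta(\eta-3r)$. Note that $\beta\ge\delta\eta/2>3\eps$.

\medskip\noindent{\em Step 1: the order of first acceptances.} Apply Lemma \ref{sweep}(ii) with $h=u+\eta-2r$. By the end of the first step with a value at most $u+\eta-3r$, everyone has seen a value in $[u,u+\eta]$. So every left extremist has accepted by then, which proves (i). Consequently,
\begin{equation}\label{moved}
\sigma_i<t\le\sigma_L\quad\Longrightarrow\quad x_i(t)\ge u+\beta .
\end{equation}
Now take $h=u+\eta+r$. By the end of step $\sigma_1$, everyone has seen a value in $[u,u+\eta+3r]$. Hence
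\begin{equation}\label{order}
u+3r\le x_i(0)\le u+\eta\quad\Longrightarrow\quad\sigma_i\le\sigma_1 .
\end{equation}

\medskip\noindent{\em Step 2: consequences of calmness.} Suppose that step $\sigma_L$ is $\eps$-calm. A left extremist accepts there from its initial position, so $\mu(\sigma_L)\le u+\eta+2\eps$. An agent $i$ that rejects below the mean at this step would have opinion less than $u+3\eps$. By \eqref{moved} it would never have accepted, so $\sigma_i>\sigma_L\ge\sigma_1$. This is impossible for a left extremist, and it contradicts \eqref{order} for any other agent. So no agent below the mean rejects at step $\sigma_L$.

Lemma \ref{capture} now shows that (ii) implies (iii). It also shows that if step $\sigma_L$ is $\eps$-calm, then nobody is low at time $\sigma_L+1$, and so $\tau\le\sigma_L+1$. In view of Lemma \ref{cohesion}, it remains to prove that either step $\sigma_L$ is $\eps$-calm or $\tau\le\sigma_L$.

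Let $\rho$ be the first time at which at most one left extremist has not yet accepted.

\medskip\noindent{\em Step 3: none remains at time $\rho$.} Then two extremists accept for the first time at step $\rho-1=\sigma_L$. W.o.p.\ (C2) holds for all agents. Applied to these two, it shows that step $\sigma_L$ is $r$-calm.

\medskip\noindent{\em Step 4: exactly one, say $o$, remains at time $\rho$.} Then $\sigma_L=\sigma_o\ge\rho$. By \eqref{order}, $x_o(\rho)<u+3r$. By \eqref{moved} and the definition of an extremist, all other opinions at time $\rho$ are at least $u+6r$.

Suppose more generally that, at a stopping time no later than $\sigma_o$, all other opinions are at least $s\ge u+6r$. Apply Lemma \ref{sweep}(i) from that time with $h=s+\eta-2r$. All values seen before the resulting time $\Theta$ exceed $s+\eta-3r$. Agent $o$ rejects all of them, so $\Theta\le\sigma_o$. The other opinions stay at least $s$. There are two cases.
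\begin{itemize}
\item If $\mu(\Theta)<s+\eta-r$, then only $o$ can be low at time $\Theta$. Hence $\tau\le\sigma_L$.
\item Otherwise every agent has seen a value in $(s,s+\eta]$ during this period. An agent other than $o$ that accepted during the period ends at or above $s+\beta$. One that did not must lie above $s+\eta$. So we can repeat the argument from time $\Theta$, with $s+\beta$ in place of $s$.
\end{itemize}
Opinions are at most $1$, so the second case occurs at most $1/\beta\le n$ times. Therefore $\tau\le\sigma_L$. \hfill$\square$

\subsection*{B.5 The Consensus Value}

On $\mathsf E_{\rm consensus}$ every agent eventually accepts, so $T=\max\{\sigma_L,\sigma_R\}$ is finite. Apply Lemma \ref{last} and its mirror image. W.o.p.\ step $T$ is $\eps$-calm, everyone accepts at it, and
\[
\mu(T)\le u+\eta+2\eps\qquad\text{or}\qquad\mu(T)\ge v-\eta-2\eps .
\]
By \eqref{drift}, $|\mu(T+1)-\mu(T)|\le\eps$. By Lemma \ref{capture}, nobody is low or high at the stopping time $T+1$. Lemma \ref{settle}(iii) then gives, w.o.p.,
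\begin{equation}\label{final}
|B-\mu(T)|\le2\eps .
\end{equation}
This proves Theorem \ref{main}. \hfill$\square$

\section*{C. Proofs of Theorem \ref{law} and Corollary \ref{gauss}}

Fix $\eps>0$, small in terms of $\delta$ and $\eta$. Under A2, with probability tending to one, the empirical distribution function of $x(0)$ is within $\eps$ of the uniform one. In C.1 and C.2 we work on this event. In particular, $u\le\eps$ and $v\ge1-\eps$.

\subsection*{C.1 The Limit Law}

Proposition \ref{prop} gives consensus for large $n$. We use the events of Appendix B, and show that the mean does not overshoot $\eta$ or $1-\eta$.

Since $\eta<1/2$ and $\eps$ is small, Lemma \ref{last}(iii) and its mirror image give $\sigma_L\ne\sigma_R$. Suppose that $T=\sigma_L>\sigma_R$, so that $\mu(T)\le\eta+3\eps$. Step $T-1$ is $\eps$-calm, a left extremist rejects at it, and all rejecting agents are below the mean. Thus $g:=\mu(T-1)-\eta+\eps$ is positive, and all rejecting agents lie in $[0,g]$.

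By \eqref{speed}, $g<\eta-3r$. By Lemma \ref{last}(i), all values seen so far exceed $g$. So every agent in $[0,g]$ started there, and $|\mathcal R(T-1)|\le(g+\eps)n$. Now \eqref{drift} gives
\[
\mu(T)\ge\mu(T-1)-\eps-(g+\eps)=\eta-3\eps .
\]
By \eqref{final}, $|B-\eta|\le5\eps$. In the same way, $|B-(1-\eta)|\le5\eps$ if $\sigma_R>\sigma_L$. Since $\eps$ is arbitrary and $B$ has the same law as $1-B$, part (i) follows.

\subsection*{C.2 The Moderate Period}

We may assume $h<\min\{\eta,\frac12-\eta\}$, and we take $\eps$ small in terms of $h$ as well. With probability tending to one, all steps $t\le\exp(\eps^2m)$ are $\eps$-calm. Put $g(t)=\mu(t)-\frac12$, so that $|g(0)|\le\eps$. Suppose that $|g|\le h$ up to time $t$, and let $g_-$ and $g_+$ be its minimum and maximum so far.

By Lemma \ref{capture}, $\mathcal R(t)$ consists of the agents that have never accepted. Up to $O(\eps n)$ agents, these are the ones that started in
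\[
I=[0,\tfrac12+g_--\eta]\cup[\tfrac12+g_++\eta,1].
\]
We have $1-2\eta-2h\le|I|\le1$ and
\[
\int_I(w-\tfrac12)\,dw=\tfrac12\big[(\eta-g_-)^2-(\eta+g_+)^2\big]\le\tfrac12\big[(\eta+h)^2-(\eta+g(t))^2\big]\le\tfrac12(h-g(t)).
\]
So \eqref{drift} gives
\[
h-g(t+1)\ge(1-\delta/2)(h-g(t))+\delta|I|g(t)-O(\eps).
\]
For fixed $|I|$, the main term is affine in $g(t)$. It is at least $\delta(1-2\eta-2h)h$ at $g(t)=h$, and at least $2(1-\delta)h$ at $g(t)=-h$. Hence $g(t+1)\le h$ for small $\eps$, and by symmetry $g(t+1)\ge-h$. Induction proves (ii) with $c=\eps^2$. \hfill$\square$

\subsection*{C.3 Gaussian Opinions}

With probability tending to one, the map $x\mapsto\frac12+x/\log n$ sends all initial opinions into $[0,1]$. The confidence bound becomes $\eta_n=\eta/\log n$. Proposition \ref{prop} applies, and so does Theorem \ref{main} with $\eps=\delta\eta_n^2/100$. In the original scale, $B$ is therefore within $\eta+o(1)$ of $u$ or $v$ with probability tending to one. Both $-u/\sqrt{2\log n}$ and $v/\sqrt{2\log n}$ tend to $1$ in probability. Symmetry completes the proof. \hfill$\square$

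\section*{D. Proof of Theorem \ref{small}}

We condition on $\mathsf E^0$ throughout, and write w.h.p.\ for ``with probability tending to one''. Consensus holds by Proposition \ref{prop}. Sections B.1 and B.2 apply with $\eps=\delta\eta^2/100$. Let $O=\{1,n\}$ and $C=\mathrm V\setminus O$. Put $D_k=1-k\delta\eta$, so that
\[
0<D_{N+2}<2\eta<D_{N+1}.
\]
For a real number $c$, write $\|z-c\|^2=\frac1n\sum_{i\in C}(z_i-c)^2$. In a pinned process, say that an outlier is \emph{reached} when it sees a value within $\eta$ of its opinion.

\medskip\noindent{\em Step 1: an outlier is reached before time $H'=\exp(Am^3\log n)$.} Let $S$ consist of agent $1$ and $m-1$ crowd members. If all members of $S$ draw the clique $S$, then $Y(S)-z_1$ is multiplied by $1-\delta/m$. If they do so for $\lceil(m/\delta)\log(1/\eta)\rceil+1$ consecutive steps, agent $1$ is reached. From any state, this has probability at least $\exp(-O(m^3\log n))$. So for a suitable $A=A(\delta,\eta)$, w.h.p.\ an outlier is reached before time $H'-1$. Our assumption on $m$ gives $\log H'=o(mn)$.

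\medskip\noindent{\em Step 2: most of the crowd stays central until time $H'$.} Let $c$ be the midpoint of the outliers, and put $Q(t)=\|z(t)-c\|^2$. By Cauchy--Schwarz, $(\mu(t)-c)^2\le Q(t)$. We claim that, w.h.p.\ and uniformly in the initial state,
\begin{equation}\label{confine}
Q(t)\le(1-2\delta/n)^tQ(0)+o(1)\qquad\text{for all }t\le H'.
\end{equation}
Translate so that $c=0$. Fix $\gamma\in(0,1/5)$ and put $\lambda=\gamma m$. Let $s^2$ be the variance of the $n$ current opinions, so that $\mu^2+s^2\le Q+2/n$.

First sample $m$ opinions with replacement. Let $w_1,\dots,w_m$ be their deviations from $\mu$, and put $M_j=\mu+(w_1+\dots+w_j)/m\in[-1,1]$. The increment $a_j=\lambda(M_j^2-M_{j-1}^2)$ has conditional mean $\gamma s^2/m$, and $|a_j|\le2\gamma|w_j|\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the conditional mean of $e^{a_j}$ is at most $\exp(5\gamma^2s^2)$ once $m\ge1/\gamma$. By Hoeffding's comparison, a clique average $Y$ therefore satisfies
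\[
\EE e^{\lambda Y^2}\le\exp\big(\lambda(\mu^2+5\gamma s^2)\big)\le\exp\big(\lambda(Q+10\gamma/n)\big).
\]
For $i\in C$ we have $z_i(t+1)^2\le(1-\delta)z_i(t)^2+\delta y_i(t)^2$. Independence of the cliques and Jensen's inequality give
\[
\EE\big[e^{\lambda nQ(t+1)}\,\big|\,z(t)\big]\le\exp\Big(\lambda n\big[(1-2\delta/n)Q(t)+10\gamma\delta/n\big]\Big).
\]
Iterating, again with Jensen's inequality, yields $\log\EE e^{\lambda nQ(t)}\le\lambda n[(1-2\delta/n)^tQ(0)+5\gamma]$. Hence $Q(t)$ exceeds $(1-2\delta/n)^tQ(0)+6\gamma$ with probability at most $e^{-\gamma^2mn}$. Since $\gamma$ is arbitrary, a union bound over $t\le H'$ proves \eqref{confine}.

\medskip\noindent{\em Step 3: rounds.} Divide the process $x$ into rounds $k=0,1,\dots$, each ending with a step at which an outlier accepts. Let $u_k$ and $v_k$ be the opinions of agents $1$ and $n$ at the start of round $k$, and let $c_k$ be their midpoint. We show by induction that w.h.p., at the start of each round $k\le N$,
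\[
v_k-u_k=D_k+o(1),\qquad\|x-c_k\|\le\delta\eta/2+o(1),
\]
and the crowd lies in $J=[\eta-r,1-\eta+r]$. This holds for $k=0$.

Run the pinned process from the start of round $k$, and let $\zeta$ be the first step at which an outlier is reached. By \eqref{confine}, until time $H'$ the mean stays at distance at least $D_{k+1}/2-o(1)$ from both outliers. This exceeds $\eta$ by a constant. By (C1) and (C2), w.h.p.\ $\zeta\ge n^5$ and only one outlier is reached at step $\zeta$.

Apply Lemma \ref{sweep}(i) to $z$ with $h=u_k+\eta$. If $\Theta\le\zeta$, agent $1$ would have been reached before step $\zeta$. So $\Theta>\zeta$. Together with the mirror statement, this puts all values seen through step $\zeta$ in
\[
(u_k+\eta-r,\ v_k-\eta+r)\subset J .
\]
The crowd therefore stays in $J$. Because $\eta>1/3$, the length of $J$ is less than $\eta$ by a constant. So the crowd also accepts under \eqref{model}, and $x$ agrees with $z$ apart from the outlier's move at step $\zeta$.

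That outlier moves inward by $\delta\eta+O(r)$. Set $\xi_{k+1}=1$ if it is agent $1$, and $\xi_{k+1}=-1$ otherwise. By \eqref{confine} and $\zeta\ge n^5$, at the end of the round
\begin{equation}\label{round}
\|x-c_k\|=o(1),\qquad c_{k+1}=c_k+\xi_{k+1}\,\delta\eta/2+o(1).
\end{equation}
This completes the induction, and proves \eqref{round} for all $k\le N$.

\medskip\noindent{\em Step 4: the signs are asymptotically independent and fair.} In round $k$, run a second pinned process $\tilde z$ with the same outliers and cliques, but with its whole crowd starting at $c_k$. Its law is invariant under reflection about $c_k$ combined with exchange of the labels $1$ and $n$. The estimates above also apply to $\tilde z$. Given the earlier rounds, each outlier is thus the first to be reached in $\tilde z$ with probability $1/2+o(1)$, and w.h.p.\ neither is reached before step $n^5$.

The expectation of $\sum_i|z_i-\tilde z_i|$ contracts by the factor $1-2\delta/n$ at each step, and $\max_i|z_i-\tilde z_i|$ never increases. W.h.p.\ this maximum is at most $e^{-n^3}$ from time $n^5$ on. So the same outlier is reached first in both processes, unless at some step of the round an outlier $o$ has a \emph{near tie}:
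\[
\big|\,|x_o(t)-y_o(t)|-\eta\,\big|\le e^{-n^3}.
\]

To exclude near ties, condition on all the cliques. Specify $o$, a step $t\le(N+1)H'$, and the list of at most $N$ earlier acceptances by outliers. If the crowd always accepts, these data express $x_o(t)-y_o(t)$ as a fixed linear form $\sum_jb_jx_j(0)$. For large $n$ there are at most $e^{n^2}$ such specifications. A form that can produce a near tie has some $|b_j|\ge\eta/(2n)$. Given $\mathsf E^0$, the initial opinions are independent with densities at most $n$. So each form produces a near tie with probability $O(n^2e^{-n^3})$, and w.h.p.\ there is none. It follows that $(\xi_1,\dots,\xi_{N+1})$ converges in law to independent fair signs.

\medskip\noindent{\em Step 5: the last round.} Suppose that $\xi_{N+1}=1$; the other case is symmetric. At the end of round $N$ the mean is $c_N+o(1)$. Agent $1$ is at distance $D_{N+2}/2+o(1)<\eta-r$ from it. The crowd lies in $J$, and the mean is within $2/n$ of $J$. Thus nobody is low and only agent $n$ is high.

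W.h.p.\ the next $n^3$ steps are $r$-calm, and all agents other than $n$ accept throughout. Agent $n$ rejects at first, but by Lemma \ref{settle}(i) it accepts at one of these steps. By \eqref{drift}, the mean changes by at most $r+1/n$ per step. So it equals $v_N-\eta+o(1)$ just after agent $n$ first accepts. Lemmas \ref{capture} and \ref{settle}(iii) give $B=v_N-\eta+o(1)$.

In both cases, $B=c_N+\xi_{N+1}(D_N/2-\eta)+o(1)$ w.h.p. The theorem now follows from \eqref{round} and Step 4. \hfill$\square$

\end{document}
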